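# Doubly Exponentially Small Bias for Inner Products from Scalar-Quantized Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Inner products are commonly recovered from quantized Gaussian random projections by multiplying codes and averaging. With a $b$-bit Lloyd-Max quantizer this leaves a bias of order $4^{-b}$, however many projections are used. We ask how small the bias can be if both the thresholds and the multiplication table are chosen freely, subject to bounded variance. The answer is $\exp(-\Theta(2^{3b/4}))$. The upper bound is attained with a variance that tends to that of the full-precision inner product. The lower bound holds for every deterministic threshold quantizer and every table. As a consequence, the bit depth needed for a mean squared error of $O(1/k)$ from $k$ projections drops from $\frac14\log_2 k$ to $\frac43\log_2\log k$, up to additive constants.

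## 1 Introduction

Random projections (RPs) followed by scalar quantization give compact codes from which cosine similarities can be estimated. The estimators in [8, 9] count collisions or maximize a likelihood. Li and Slawski [10] study the simpler alternative of taking the inner product of the Lloyd-Max (LM) codes. They bound its bias by $O(4^{-b})$ at bit depth $b$, and they observe that this bias limits the number of RPs worth using.

Subsequent work allows different quantizers for the two points [11], or tunes the density of the thresholds to the mean squared error of the product [1]. Other remedies for the bias change the setting. One can keep one point in full precision [16], randomize the quantizer by dithering [5], or apply a nonlinear correction after averaging [11, 15].

We keep the setting of [10]: one deterministic scalar quantizer, and an estimator that is a plain average over the RPs. A product of two $b$-bit codes is a look-up in a $2^b\times2^b$ table, and any other table takes the same single look-up. Modified tables were used in early digital correlators to simplify hardware [4]. To the best of our knowledge, it has not been asked how small the bias of such an estimator can be, and no uniform rate better than $4^{-b}$ was known. We determine the optimal rate, which is doubly exponential in $b$ with exponent $3/4$.

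Several ingredients are classical. Geometrically clustered nodes go back to Newman [12] and are standard in approximation by exponential sums [2]. Generating many differences from few points is the principle of nested sensor arrays [13]. Quadrature with multiple nodes is due to Turán [14]. The wave equation that we use also underlies product formulas for Hermite polynomials [7]. These ideas are combined in the upper bound. The lower bound rests on a structural lemma about the differences of $N$ real numbers.

**Notation.** We write $\phi$ for the standard Gaussian density, $\|\cdot\|_p$ for the $L^p(\phi)$ norm, and $I(\cdot)$ for an indicator. Constants $c,C$ and those in $O(\cdot)$ are absolute unless stated otherwise.

**Supplement.** All proofs are in the supplement that follows the references.

**Basic setup.** Two unit vectors with inner product $\rho$ are multiplied by the same $k$-row matrix of i.i.d. $N(0,1)$ entries. The resulting pairs $(z_l,z'_l)$, $l\le k$, are i.i.d. copies of a standard bivariate Gaussian pair $(Z,Z')$ with correlation $\rho$ and density $\phi_\rho$.

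## 2 Estimation of cosine similarity by table look-up

A *$b$-bit quantizer* $Q$ partitions the real line into $N=2^b$ intervals. A *table* $T$ assigns a real number to each ordered pair of intervals. The associated estimator is

$$\widehat\rho_T=\frac1k\sum_{l=1}^k T\big(Q(z_l),Q(z'_l)\big).$$

We regard $T$ as a step function of $(z,z')$ and put $h_T(\rho)=\mathbf E_\rho T(Z,Z')$. As in [10], we consider $\rho\ge0$ and define

$$\mathrm{Bias}(T)=\sup_{0\le\rho<1}|h_T(\rho)-\rho|,\qquad \mathrm{Var}(T)=\sup_{0\le\rho<1}\mathrm{Var}_\rho\, T(Z,Z').$$

The mean squared error (MSE) of $\widehat\rho_T$ is $(h_T(\rho)-\rho)^2+\mathrm{Var}_\rho(T)/k$. The full-precision product $zz'$ has no bias and variance $1+\rho^2$.

The linear estimator of [10] combines LM thresholds with the table of products of codes. Giving up only one of these two choices gains very little.

**Proposition 1.**

*(i) If $T(q,q')=\langle e(q),e(q')\rangle$ for scalar or vector codes $e$, then $\mathrm{Bias}(T)\ge 4^{-b}/10$, whatever the thresholds.*

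*(ii) For every $V$ and all sufficiently large $b$, each table on the LM thresholds with $\mathrm{Var}(T)\le V$ has $\mathrm{Bias}(T)\ge c\,4^{-b}/b$.*

## 3 The optimal rate of decay of the bias

We first give an explicit scheme whose bias is already doubly exponential. We then state the optimal rate and explain its exponent.

### 3.1 Geometric thresholds

Let $K=2^{b-1}$, $\lambda=\pi\sqrt K$, $\eta=\pi/(2\sqrt K)$, and $\tau_i=\sqrt{2\lambda}\,e^{(i-K)\eta}$ for $i\in\mathbb Z$. Let $Q$ be the odd quantizer with thresholds $0,\pm\tau_1,\dots,\pm\tau_{K-1}$ whose $i$-th positive interval has the code $\eta\tau_{i-1}/(1-e^{-\eta})$.

**Proposition 2.** *For $b\ge3$, the table $T(z,z')=\sqrt{\pi/2}\;Q(z)\,\mathrm{sign}(z')$ satisfies*

$$\mathrm{Bias}(T)\le(\lambda+14)e^{-\lambda},\qquad \mathrm{Var}(T)\le\tfrac\pi2(1+\eta)^2(1+\tau_0^2).$$

The following table compares this bound with the bias of the LM inner product at $\rho=1$, which equals the LM distortion.

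| $b$ | 4 | 5 | 6 | 8 |
|---|---|---|---|---|
| LM inner product | $9.5\cdot10^{-3}$ | $2.5\cdot10^{-3}$ | $6.4\cdot10^{-4}$ | $4.1\cdot10^{-5}$ |
| Proposition 2 | $3.2\cdot10^{-3}$ | $9.3\cdot10^{-5}$ | $6.1\cdot10^{-7}$ | $1.9\cdot10^{-14}$ |

### 3.2 Optimal thresholds and tables

The bound in Proposition 2 is $\exp(-\Theta(2^{b/2}))$, and that scheme discards all but the sign of $z'$. Using the whole table improves the exponent and recovers the full-precision variance.

**Theorem 1.** *For all sufficiently large $b$ there are a $b$-bit quantizer, symmetric about zero, and a table $T$ such that, uniformly in $\rho\in(-1,1)$,*

$$|h_T(\rho)-\rho|\le\exp(-c\,2^{3b/4}),\qquad \mathrm{Var}_\rho(T)=1+\rho^2+O(b\,2^{-b}).$$

The exponent cannot be improved, even if a very large variance is allowed.

**Theorem 2.** *Let $\varepsilon>0$. If a table on any $b$-bit quantizer has $\mathrm{Bias}(T)\le\varepsilon$ and $\mathrm{Var}(T)\le1/\varepsilon$, then $\varepsilon\ge\exp(-C\,2^{3b/4})$.*

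An MSE of at most $V/k$ for all $\rho$ forces $\mathrm{Bias}(T)\le\sqrt{V/k}$ and $\mathrm{Var}(T)\le V$. Hence the two theorems and Proposition 1(i) give the following.

**Corollary 1.** *Fix $V>2$. As $k\to\infty$, the least bit depth at which some table has MSE at most $V/k$ for all $\rho\in[0,1)$ is $\frac43\log_2\log k+O(1)$. An inner product of codes needs at least $\frac14\log_2k-O_V(1)$ bits.*

### 3.3 Origin of the exponent

The following count is heuristic and is not used in the proofs. The derivative $h_T'(\rho)$ is a weighted sum of the values of $\phi_\rho$ at pairs of thresholds, so a table is a cubature rule. Near $\rho=1$ this rule depends essentially on the *differences* of the thresholds. A bias of $2^{-M}$ calls for about $M$ nodes in each of about $M$ dyadic ranges of differences. Pairing every threshold with zero, as in §3.1, therefore takes $M^2$ thresholds.

Instead, pair each threshold with $m$ members of one shared geometric sequence that has $n$ points per octave. The threshold then acts as a node of multiplicity $m$, but the weights grow by a factor of roughly $2^{m^2/n}$. Bounded variance permits $m\approx\sqrt{Mn}$. The number of thresholds is $Mn+M^2/m$, which is minimized at $n=M^{1/3}$ with value $M^{4/3}$.

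### 3.4 Tables vs. other remedies

Theorem 2 concerns deterministic quantizers and estimators that are averages. Independent stochastic rounding of the two points to $2^b$ consecutive integers around zero has bounded variance and bias $\exp(-\Omega(4^b))$, since only clipping contributes. Theorem 2 thus separates deterministic from dithered quantization. A nonlinear correction after averaging removes the bias as $k\to\infty$, at the price of additivity. Our bias bounds hold for every $k$, including $k=1$.

The constants in Theorems 1 and 2 are not optimized and carry no information at 3 to 5 bits. At such bit depths, the relevant statement is Proposition 2.

## 4 Conclusion

The rate $4^{-b}$ is not intrinsic to averaging over scalar codes. It results from using well-separated thresholds or a positive semidefinite table. Without these restrictions, the optimal bias at bounded variance is $\exp(-\Theta(2^{3b/4}))$.

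Two questions remain. One is the constant in the exponent. The other is the optimal rate for tables of rank one, that is, for an inner product with different codes on the two sides. Proposition 2 and Theorem 2 place its exponent between $1/2$ and $3/4$.

## References

[1] C. Ang, S. Kim, M. Pilanci. Optimal scalar quantization for matrix multiplication: closed-form density and phase transition. arXiv:2603.19559, 2026.

[2] G. Beylkin, L. Monzón. Approximation by exponential sums revisited. *Appl. Comput. Harmon. Anal.*, 2010.

[3] P. Borwein, T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[4] B. F. C. Cooper. Correlators with two-bit quantization. *Aust. J. Phys.*, 1970.

[5] S. Dirksen, J. Maly, H. Rauhut. Covariance estimation under one-bit quantization. arXiv:2104.01280, 2021.

[6] R. L. Plackett. A reduction formula for normal multivariate integrals. *Biometrika*, 1954.

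[7] C. Markett. The product formula and convolution structure associated with the generalized Hermite polynomials. *J. Approx. Theory*, 1993.

[8] P. Li, M. Mitzenmacher, A. Shrivastava. Coding for random projections. ICML, 2014.

[9] P. Li, M. Mitzenmacher, M. Slawski. Quantized random projections and non-linear estimation of cosine similarity. NIPS, 2016.

[10] P. Li, M. Slawski. Simple strategies for recovering inner products from coarsely quantized random projections. NIPS, 2017.

[11] X. Li, P. Li. Random projections with asymmetric quantization. NeurIPS, 2019.

[12] D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 1964.

[13] P. Pal, P. P. Vaidyanathan. Nested arrays: a novel approach to array processing with enhanced degrees of freedom. *IEEE Trans. Signal Process.*, 2010.

[14] P. Turán. On the theory of the mechanical quadrature. *Acta Sci. Math. (Szeged)*, 1950.

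[15] J. H. Van Vleck, D. Middleton. The spectrum of clipped noise. *Proc. IEEE*, 1966.

[16] A. Zandieh, M. Daliri, M. Hadian, V. Mirrokni. TurboQuant: online vector quantization with near-optimal distortion rate. arXiv:2504.19874, 2025.

---

# Supplement

## A Preparations

List all thresholds as $t_1<\dots<t_{N-1}$. Up to functions of one variable, whose means do not depend on $\rho$, a table is a linear combination of the products $I(z>t_a)I(z'>t_{a'})$. Plackett's identity [6] states that $\frac{d}{d\rho}\mathbf P_\rho(Z>t,Z'>u)=\phi_\rho(t,u)$. Hence

$$h_T'(\rho)=\sum_{a,a'}w_{aa'}\,\phi_\rho(t_a,t_{a'}),\qquad |w_{aa'}|\le4\max|T|. \tag{A.1}$$

With $s=1-\rho$,

$$\phi_{1-s}(t,u)=s^{-1/2}e^{-(t-u)^2/(4s)}\,G_{t,u}(s),\qquad G_{t,u}(s)=\frac{e^{-(t+u)^2/(4(2-s))}}{2\pi\sqrt{2-s}}. \tag{A.2}$$

The function $G_{t,u}$ is analytic and bounded by 1 on the complex disc $|s|\le1$. Its Taylor coefficients therefore have modulus at most 1, and its remainder after $p$ terms is at most $2s^p$ for $0\le s\le\frac12$.

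*Truncating* a table at level $B$ means setting the entries with $|T|>B$ to zero. This changes $h_T(\rho)$ by at most $\mathbf E_\rho T^2/B$.

For $t,u\ge0$ let

$$\sigma_t(z)=\mathrm{sign}(z)I(|z|>t),\qquad \chi_\rho(t,u)=2\phi_\rho(t,u)+2\phi_\rho(t,-u).$$

For a finite signed measure $w$ on $[0,\infty)^2$, put $T_w(z,z')=\int\sigma_t(z)\sigma_u(z')\,dw(t,u)$. Plackett's identity gives

$$\mathbf E_\rho T_w=\int_0^\rho\!\int\chi_r\,dw\,dr. \tag{A.3}$$

We use two classical facts. First, the distortion $\mathbf E(Z-\mathbf E[Z\mid Q])^2$ of a $b$-bit quantizer is at least $4^{-b}$, by Shannon's bound. Second, by Markov's inequality [3], a polynomial of degree at most $D$ that is bounded by 1 on $[-1,1]$ has its $l$-th derivative bounded there by $D^{2l}$.

## B Proof of Proposition 1

(i) The Hermite expansion gives $h_T(\rho)=\sum_l a_l\rho^l$ with $a_l\ge0$. For each component $e_i$ of $e$, the Cauchy–Schwarz inequality yields

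$$(\mathbf E\,e_iZ)^2=\mathrm{Cov}(e_i,\mathbf E[Z\mid Q])^2\le(1-4^{-b})\mathrm{Var}(e_i).$$

With $\varepsilon=\mathrm{Bias}(T)$, it follows that $\sum_{l\ge2}a_l\ge4^{-b}\sum_{l\ge1}a_l\ge4^{-b}(1-2\varepsilon)$. On the other hand,

$$\tfrac12\sum_{l\ge2}a_l\le h_T(0)+h_T(1)-2h_T(\tfrac12)\le4\varepsilon .$$

Hence $\varepsilon\ge4^{-b}/10$.

(ii) We first check that each bounded LM cell has width $\omega\ge c_0/N$. Some cell contributes at least $N^{-3}$ to the distortion. If it is the given cell, then $\omega^3\ge N^{-3}$.

Otherwise, delete the code of the given cell and assign that cell to a neighbor other than the heavy cell. Thresholds are midpoints between codes, so this costs at most $4\omega^3$. Then split the code $\mu$ of the heavy cell into $\mu\pm\mathbf E[|Z-\mu|\mid\text{cell}]$. This removes a fixed fraction of its contribution, because the first and second central absolute moments of log-concave laws are comparable. Optimality of the LM quantizer now gives $\omega\ge c_0/N$.

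We may assume $\mathrm{Bias}(T)\le1$. Truncate at level $N^3$. This changes the bias by $O_V(N^{-3})$ and ensures $\sum|w_{aa'}|\le4N^5$.

Let $s_0=c_0^2/(40N^2\log N)$. For $s\le s_0$ and $a\ne a'$, the exponential $e^{-(t_a-t_{a'})^2/(4s)}$ is at most $N^{-10}$. For $a=a'$, expand $G$ to four terms. Integrating (A.1) gives

$$h_T(1)-h_T(1-s)=\sqrt s\,P(s)+O(N^{-3}),\qquad 0\le s\le s_0,$$

with a cubic polynomial $P$. The function $s$ is not in the span of $s^{1/2},s^{3/2},s^{5/2},s^{7/2}$. By scaling, its uniform distance from that span on $[0,s_0]$ is $cs_0$. Thus $2\,\mathrm{Bias}(T)\ge cs_0-O_V(N^{-3})$. ∎

## C Proof of Proposition 2

Consider first $Q_\infty=\eta\sum_{i\in\mathbb Z}\tau_i\sigma_{\tau_i}$. By (A.3), the mean of $\sqrt{\pi/2}\,Q_\infty(Z)\,\mathrm{sign}(Z')$ vanishes at $\rho=0$ and has derivative

$$\eta\sum_i F\big(\log\tau_i-\tfrac12\log(1-\rho^2)\big),\qquad F(x)=\sqrt{2/\pi}\;e^{x}e^{-e^{2x}/2}.$$

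Here $F$ is the density of $\log|Z|$. Its Fourier transform at $\xi$ has modulus $|\Gamma(\frac{1+i\xi}2)|/\sqrt\pi=\cosh(\pi\xi/2)^{-1/2}$. By Poisson summation, the derivative differs from 1 by at most

$$2\sqrt2\sum_{l\ge1}e^{-\pi^2l/(2\eta)}\le3e^{-\lambda}.$$

We obtain $Q$ from $Q_\infty$ by two changes.

- Drop the terms with $i\ge K$. This changes the mean by at most $\eta\sum_{i\ge K}e^{-\tau_i^2/2}\le e^{-\lambda}$, since $\tau_{K+i}^2/2\ge\lambda+\pi^2i$.
- Replace $\sigma_{\tau_i}$ by $\sigma_0$ for $i\le0$. This changes the mean by at most $\eta\sum_{i\le0}\tau_i^2\le(\frac12+\eta)\tau_0^2=(\lambda+\pi^2)e^{-\lambda}$.

Adding the three errors gives the bound on the bias. The variance bound follows from $|Q(z)|\le(1+\eta)\max(|z|,\tau_0)$. ∎

## D Proof of Theorem 1

Let $M$ be a large integer. We construct a table on $O(M^{4/3})$ symmetric thresholds with

$$|h_T(\rho)-\rho|=O(2^{-M}),\qquad \big(\mathbf E_\rho(T-ZZ')^2\big)^{1/2}=O(M^{-4/3}\log M). \tag{D.1}$$

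The theorem follows on taking $M=\lfloor c\,2^{3b/4}\rfloor$ and adding unused thresholds.

Put

$$D=10M,\qquad n=\lceil M^{1/3}\rceil,\qquad Y=\{2^{-i/n}:0\le i\le2Mn\}.$$

At scale $j$, write $\delta=2^{-j}$ and $I_j=[\delta,2\delta]$, and use local coordinates $t=\delta(3+x)/2$, $u=\delta y/2$. On the complex disc $|x|\le\frac32$ we have $|t|\ge3\delta/4$ and $\mathrm{Re}\,t^2\ge|t|^2/2$. Taylor expansion at $x=0$ gives the following fact.

**(P)** A function analytic and bounded by $B$ on this disc is within $5B\,8^{-M}$ of a polynomial of degree less than $D$ on $[-1.2,1.2]$.

### D.1 Two lemmas

Let $\psi_\rho(t,u)=e^{(t^2+u^2)/4}\chi_\rho(t,u)$, and let $\mathcal W$ be the linear span of $\{\psi_\rho:|\rho|<1\}$.

**Lemma 1.** *Let $\psi\in\mathcal W$, $0\le u\le t$, and $S=\max_{[t-u,t+u]}|\psi(\cdot,0)|$. Then $|\psi(t,u)|\le C_{t,u}S$. If $t+u\le1$, then*

$$\big|\psi(t,u)-\tfrac12\{\psi(t-u,0)+\psi(t+u,0)\}\big|\le(t+u)^4S .$$

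*Proof.* Each $\psi_\rho$ is proportional to $e^{-\alpha(t^2+u^2)/2}\cosh(\beta tu)$, where $\alpha=\frac1{1-\rho^2}-\frac12$ and $\beta=\frac\rho{1-\rho^2}$. Since $\alpha^2-\beta^2=\frac14$, every $\psi\in\mathcal W$ satisfies

$$\psi_{uu}-\psi_{tt}=\tfrac14(u^2-t^2)\psi,\qquad\psi_u(t,0)=0.$$

By d'Alembert's formula,

$$\psi(t,u)=\tfrac12\{\psi(t-u,0)+\psi(t+u,0)\}+\tfrac18\iint_\triangle(u'^2-t'^2)\,\psi(t',u')\,dt'\,du',$$

where $\triangle$ has vertices $(t\pm u,0)$ and $(t,u)$. The same formula holds at every point of $\triangle$. Gronwall's inequality, applied to the maxima of $|\psi|$ over horizontal slices of $\triangle$, gives the first claim.

The integral term is at most $\frac18(t+u)^4\max_\triangle|\psi|$. If $t+u\le1$, this implies $\max_\triangle|\psi|\le\frac87S$, and the second claim follows. ∎

The next lemma contains the saving in the number of thresholds.

**Lemma 2.** *For $n<j\le M$ there are finite sets $\mathcal X_j\subset[-1,1]$ and $\mathcal Y_j\subset(2/\delta)Y\cap(0,D^{-2}]$, with $\sum_j|\mathcal X_j|=O(M^{4/3})$, such that every polynomial $P$ of degree less than $D$ satisfies*

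$$\max_{[-1,1]}|P|\le\delta^{-1/2}\mu,\qquad \mu:=\max_{x\in\mathcal X_j,\;y\in\mathcal Y_j}\tfrac12|P(x+y)+P(x-y)|.$$

*Proof.* Let $\Lambda=\delta^{-1/28}$ and $m=\lfloor c_1\min\{j/\log M,\sqrt{jn}\}\rfloor$. Choose the constant $c_1$ so small that

$$D^{10m}\,4^{m^2/n}\le\Lambda. \tag{D.2}$$

For large $M$ we have $m\ge2$ and $\Lambda\ge6$.

*The nodes.* Let $\nu=\lceil D/m\rceil$, and let $x_1,\dots,x_\nu\in[-1,1]$ maximize the modulus of the Vandermonde determinant. Their Lagrange polynomials then satisfy $|\ell_i|\le1$ on $[-1,1]$. Let $\mathcal X_j$ consist of the $x_i$ and of points $x_i'\in[-1,1]$ with $|x_i'-x_i|=\Lambda^{-3}$. Then

$$\sum_j|\mathcal X_j|=O\Big(\sum_{j\le M}\Big(\frac{M\log M}j+\frac M{\sqrt{jn}}\Big)\Big)=O(M^{4/3}).$$

Since $2^{m/n}\le\Lambda$, we can pick $y_0\in(2/\delta)Y$ with $\Lambda^{-8}\le y_0^m\le\Lambda^{-7}$. By (D.2), $y_0\le D^{-2}$. Let $\mathcal Y_j=\{y_02^{-i/n}:0\le i<m\}$. Its elements satisfy $\delta y/2\ge\delta\Lambda^{-9}/2\ge\delta^2$, so they belong to $(2/\delta)Y$.

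From now on, normalize $\max_{[-1,1]}|P|=1$.

*Even derivatives.* For $x\in\mathcal X_j$ and $0<y\le y_0$, Markov's inequality gives

$$\Big|\tfrac12\{P(x+y)+P(x-y)\}-\sum_{i<m}\frac{P^{(2i)}(x)}{(2i)!}\,y^{2i}\Big|\le(D^2y_0)^{2m}.$$

The sum is a polynomial of degree less than $m$ in $v=(y/y_0)^2$. The $m$ nodes $v=4^{-i/n}$ lie in $(0,1]$ and are at least $4^{-m/n}/n$ apart. By Lagrange's formula, its coefficients are at most $m2^m(n4^{m/n})^m$ times its largest absolute value at these nodes. Using (D.2), we obtain for even $l\le m$

$$|P^{(l)}(x)|\le\Lambda y_0^{-m}\big(\mu+(D^2y_0)^{2m}\big)\le\Lambda^9\mu+\Lambda^{-5}.$$

*Odd derivatives.* For odd $l<m$, the difference quotient of $P^{(l-1)}$ between $x_i$ and $x_i'$ is within $\Lambda^{-3}D^{2m}\le\Lambda^{-2}$ of $P^{(l)}(x_i)$. Therefore, for all $l<m$ and all $i$,

$$|P^{(l)}(x_i)|\le\mu':=2\Lambda^{12}\mu+3\Lambda^{-2}.$$

*Hermite interpolation.* Let $P_i$ be the Taylor polynomial of degree $m-1$ of $P\ell_i^{-m}$ at $x_i$. Then $P=\sum_i\ell_i^mP_i$, because the difference has degree less than $\nu m$ and vanishes to order $m$ at every $x_i$.

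On the complex disc $|x-x_i|\le1/(4\nu^2)$, Markov's inequality gives $|\ell_i-1|\le e^{1/4}-1<\frac12$. The first $m$ Taylor coefficients of $\ell_i^{-m}$ are thus at most $(8\nu^2)^m$ in modulus. It follows that

$$1\le\nu m^2(16\nu^2)^m\mu'\le\Lambda\mu'=2\Lambda^{13}\mu+3/\Lambda .$$

Hence $\mu\ge\Lambda^{-14}=\delta^{1/2}$. ∎

### D.2 Construction of the table

**Step 1: an ordinary product and its bias.** Let $L=4\sqrt{\log M}$, $n_0=\lceil M^{4/3}\rceil$ and $\Delta=L/n_0$. Define two interlaced uniform quantizers

$$q_1=\Delta\sum_{i=1}^{n_0}\sigma_{(i-1/2)\Delta},\qquad q_2=\Delta\sum_{i=1}^{n_0}\sigma_{i\Delta}.$$

Both are within $O(\Delta)$ of the function $z$ in $\|\cdot\|_4$. So $q_1(Z)q_2(Z')$ is within $O(\Delta)$ of $ZZ'$ in $L^2$, uniformly in $\rho$.

Take one positive threshold of $q_1$ and one of $q_2$. Since $\chi_\rho$ is symmetric, we may call them $u<t$, and then $t-u\ge\Delta/2$. By Lemma 1 and the Hahn–Banach and Riesz theorems, $\chi_\rho(t,u)$ is the integral of $\chi_\rho(\cdot,0)$ against a finite signed measure on $[t-u,t+u]$ that does not depend on $\rho$.

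Sum over all such pairs and use (A.3). We obtain a bounded odd function $g$, vanishing on $[-\Delta/2,\Delta/2]$, with

$$\mathbf E_\rho\, g(Z)\sigma_0(Z')=\mathbf E_\rho\, q_1(Z)q_2(Z')\qquad\text{for all }\rho. \tag{D.3}$$

With $f(z)=\sqrt{\pi/2}\,z-g(z)$, it follows that

$$\mathbf E_\rho\big[q_1(Z)q_2(Z')+f(Z)\sigma_0(Z')\big]=\rho. \tag{D.4}$$

We claim that $\|f\|_2=O(L\Delta)$. Let $H_l$ be the orthonormal Hermite polynomials. Comparing power series in (D.3) gives

$$\langle g,H_l\rangle\langle\sigma_0,H_l\rangle=\langle q_1,H_l\rangle\langle q_2,H_l\rangle.$$

For odd $l$, the coefficient $\langle\sigma_t,H_l\rangle$ is a fixed nonzero multiple of $\phi^{(l-1)}(t)$. Its modulus is largest at $t=0$, because the Fourier transform of $\phi^{(l-1)}$ has constant sign. Hence $|\langle q_2,H_l\rangle|\le L|\langle\sigma_0,H_l\rangle|$, and so $|\langle g,H_l\rangle|\le L|\langle q_1,H_l\rangle|$.

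The terms with $l\ge3$ therefore contribute at most $L\|q_1-z\|_2$ to $\|f\|_2$. Also $\langle g,H_1\rangle=\sqrt{\pi/2}+O(\Delta)$. This proves the claim.

It remains to replace $f(z)\sigma_0(z')$ by a table. The part of $f$ on any subset of $\{|z|>2\sqrt M\}$ can be dropped, at a cost of at most $\|f\|_2e^{-M}$ in the mean.

**Step 2: coarse scales.** Consider the $O(n)$ intervals $I_j$ with $j\le n$ that meet $(0,2\sqrt M]$. Cut each at the points $x=\cos(\pi i/J)$, $0\le i\le J$, where $J=C_0M$ and $C_0$ is a large integer constant. This uses $O(M^{4/3})$ thresholds.

Let $\Pi$ denote averaging over these cells with respect to $dx$. The eigenvalues of the Legendre operator give, for a cell $[a,a']$ and $\deg P<D$,

$$\int_a^{a'}(P-\Pi P)^2\le\tfrac12\int_a^{a'}(x-a)(a'-x)P'^2,\qquad \int_{-1}^1(1-x^2)P'^2\le D^2\int_{-1}^1P^2 .$$

If the endpoints of the cell are $\cos(\alpha\pm\beta)$, where $\beta=\pi/(2J)$, then

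$$(x-a)(a'-x)=(1-x^2)\sin^2\beta-(\cos\alpha-x\cos\beta)^2\le\beta^2(1-x^2).$$

For large $C_0$ we conclude that $\|P-\Pi P\|\le\frac14\|P\|$ in $L^2(I_j,dt)$. Moreover, $\log\phi$ varies by at most $4\pi/C_0$ on each cell. So $P$ is within $\frac12\|P\|$ of the space $\mathcal S$ of step functions multiplied by $\sqrt\phi$.

The orthogonal projection from the polynomials of degree less than $D$ to $\mathcal S$ is thus bounded below by $\frac12$. Its adjoint therefore has a right inverse of norm at most 2. This gives a step function $\tilde f$ on $I_j$ such that

$$\int_{I_j}(f-\tilde f)\sqrt\phi\,P=0\quad(\deg P<D),\qquad \int_{I_j}\tilde f^2\phi\le4\int_{I_j}f^2\phi .$$

Join these pieces, set $\tilde f=0$ on the rest of the positive axis, and extend $\tilde f$ as an odd function. Then $\|\tilde f\|_2\le2\|f\|_2$.

With $\Phi$ the Gaussian distribution function, we have

$$\sqrt{\phi(t)}\;\mathbf E_\rho[\sigma_0(Z')\mid Z=t]=\sqrt{\phi(t)}\,\big\{2\Phi\big(\rho t/\sqrt{1-\rho^2}\big)-1\big\}.$$

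This is entire in $t$ and bounded by an absolute constant where $\mathrm{Re}\,t^2\ge|t|^2/2$. By (P), replacing $f$ by $\tilde f$ on all these intervals changes the mean in (D.4) by $M^{O(1)}8^{-M}$.

**Step 3: fine scales.** For large $M$ we have $2^{-n}\le\Delta/2$. So the remaining part of $f$ is

$$f(z)I(|z|\le2^{-n})=\sqrt{\pi/2}\,\Big\{\int_0^{2^{-n}}\sigma_t(z)\,dt-2^{-n}\sigma_{2^{-n}}(z)\Big\}.$$

The last term is already a step function. The integral over $[0,2^{-M}]$ is at most $2^{-M}$ in modulus and is dropped. The rest is the sum of the integrals over $I_j$ for $n<j\le M$.

Fix such a $j$, and let $\mathcal N_j$ be the set $\mathcal X_j\times\mathcal Y_j$ in the coordinates $(t,u)$. Let $\psi=\sum_\rho a_\rho\psi_\rho$ be a finite combination with $\sum|a_\rho|=1$.

The function $\psi(\cdot,0)$ is $O(1/\delta)$ on the disc $|x|\le\frac32$. By (P), it is within $\zeta=O(8^{-M}/\delta)$ of a polynomial $P$ of degree less than $D$. Put $\|P\|_\infty=\max_{[-1,1]}|P|$. Markov's inequality gives $|P|\le e\|P\|_\infty$ for real $|x|\le1+D^{-2}$. Lemmas 1 and 2 now yield

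$$\|P\|_\infty\le\delta^{-1/2}\Big\{\max_{\mathcal N_j}|\psi|+\zeta+(3\delta)^4\big(e\|P\|_\infty+\zeta\big)\Big\}.$$

Absorb the term containing $\|P\|_\infty$ into the left side. By homogeneity, every finite combination then satisfies

$$\Big|\int_{I_j}e^{-t^2/4}\psi(t,0)\,dt\Big|\le2\delta^{1/2}\max_{\mathcal N_j}|\psi|+4^{-M}\sum_\rho|a_\rho| .$$

View the integral as a linear functional of the pair $(\psi|_{\mathcal N_j},a)\in\ell^\infty\oplus\ell^1$, and extend it by the Hahn–Banach theorem. Multiply the resulting weights on $\mathcal N_j$ by $e^{(t^2+u^2)/4}$. We obtain a signed measure $w_j$ on $\mathcal N_j$, of total variation at most $4\delta^{1/2}$, with

$$\Big|\int\chi_\rho\,dw_j-\int_{I_j}\chi_\rho(t,0)\,dt\Big|\le4^{-M}\qquad\text{for all }\rho .$$

By (A.3), the means of $T_{w_j}$ and $\int_{I_j}\sigma_t(Z)\sigma_0(Z')\,dt$ differ by at most $4^{-M}$.

**Step 4: assembly.** Define

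$$T(z,z')=q_1(z)q_2(z')+\tilde f(z)\sigma_0(z')+\sqrt{\tfrac\pi2}\,\Big\{\sum_{j=n+1}^MT_{w_j}(z,z')-2^{-n}\sigma_{2^{-n}}(z)\sigma_0(z')\Big\}.$$

The second coordinates of all the sets $\mathcal N_j$ lie in the single set $Y$. The number of thresholds is therefore

$$O\Big(n_0+Mn+|Y|+\sum_j|\mathcal X_j|\Big)=O(M^{4/3}).$$

The errors in the mean add up to $O(2^{-M})$. Finally, the $L^2$ distance from $T$ to $ZZ'$ is $O(\Delta)+O(L\Delta)+O(2^{-n/2})$. This proves (D.1). ∎

## E Proof of Theorem 2

The main step shows that, at some scale, the differences of the thresholds gather near few points.

**Lemma 3.** *There is $\kappa_0>0$ with the following property. Let $A\ge2$ and $0<\kappa\le\kappa_0$, let $M$ be large in terms of $A$, and let $N\le\kappa M^{4/3}$. For any $t_1<\dots<t_{N-1}$ there are an integer $j\in[M/16,M/8]$ and a set $\mathcal C$ of $O_A(\kappa M^{1/3})$ positive numbers such that the following holds. Among the pairs $a<a'$ with $2^j(t_{a'}-t_a)\in[1/A,A]$, all but $O_A(\kappa M)$ have $2^j(t_{a'}-t_a)$ within $2^{-M^{1/3}}$ of $\mathcal C$.*

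*Proof.* Let $S=\lceil M^{2/3}\rceil$, and call $t_a$ a *landmark* if $S$ divides $a$. Form three indexed lists:

- $\mathcal G$ contains the gaps between consecutive landmarks, and has at most $\kappa M^{2/3}$ entries.
- $\mathcal U$ contains the distances from each threshold to the nearest landmark weakly to its left and weakly to its right, where these exist. It has at most $2\kappa M^{4/3}$ entries.
- $\mathcal D$ contains the differences $t_{a'}-t_a$ with $0<a'-a<S$, and has at most $2\kappa M^2$ entries.

Given $j$, call a number $x$ *central* if $2^jx\in[1/(3A),A]$, and *visible* if $2^jx\in[4^{-M^{1/3}},A]$. A fixed number is central for $O_A(1)$ values of $j$ and visible for $O(M^{1/3})$ values.

Choose $j$ uniformly among the integers in $[M/16,M/8]$. The expected number of visible entries of $\mathcal G$ is $O(\kappa)$. For small $\kappa_0$, first-moment bounds show that some $j$ has all of the following properties:

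- $\mathcal G$ has no visible entry.
- $\mathcal U$ has $O_A(\kappa M^{1/3})$ central entries and $O(\kappa M^{2/3})$ visible entries.
- $\mathcal D$ has $O_A(\kappa M)$ central entries.

Let $\mathcal C$ consist of the central entries of $\mathcal U$, multiplied by $2^j$.

Consider a pair with $2^j(t_{a'}-t_a)\in[1/A,A]$. There are $O_A(\kappa M)$ such pairs with $a'-a<S$. For any other pair there is a landmark in $[t_a,t_{a'}]$, so

$$t_{a'}-t_a=u+g+u'.$$

Here $u$ and $u'$ are entries of $\mathcal U$ belonging to $a$ and $a'$, and $g$ is a sum of entries of $\mathcal G$. Those entries are at most $2^{-j}A$ and are not visible. Hence $2^jg\le N4^{-M^{1/3}}\le1/(3A)$, and the larger of $u,u'$ is central.

The smaller of the two is visible for at most $O_A(\kappa M^{1/3})\cdot O(\kappa M^{2/3})$ pairs. For all remaining pairs, $2^j(t_{a'}-t_a)$ is within $(N+1)4^{-M^{1/3}}\le2^{-M^{1/3}}$ of $\mathcal C$. ∎

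*Proof of Theorem 2.* Write $\varepsilon=2^{-M}$. It suffices to derive a contradiction when $M$ is large and $N\le\kappa M^{4/3}$, for a small absolute constant $\kappa$.

**Step 1: the derivative is close to 1.** We have $\mathbf E_\rho T^2\le2/\varepsilon$. After truncation we may therefore assume that $|T|\le\varepsilon^{-2}$ and $\mathrm{Bias}(T)\le3\varepsilon$.

The variables $Z\pm Z'$ are independent Gaussians with variances $2(1\pm\rho)$. So the sixth $\rho$-derivative of $\phi_\rho$ has $L^1$ norm $O(s^{-6})$, where $s=1-\rho\le1$. Hence $|h_T^{(6)}(1-s)|=O(\varepsilon^{-2}s^{-6})$.

Apply to $h_T(\rho)-\rho$ the six-point backward difference formula for the first derivative, with step $\varepsilon^{1/2}s$. This formula is exact for polynomials of degree five. For $0<s\le\frac12$ we get

$$|h_T'(1-s)-1|\le C\Big\{\frac{\varepsilon}{\varepsilon^{1/2}s}+\frac{(\varepsilon^{1/2}s)^5}{\varepsilon^2s^6}\Big\}=O(\varepsilon^{1/2}/s). \tag{E.1}$$

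**Step 2: a polynomial that is small at all differences.** Let $v(y)=e^{-y^2/4}$, which is 1-Lipschitz. Fix an absolute constant $A$ such that $v(y)(1-v(y))\le2^{-8000}$ for $y\ge0$ outside $[1/A,A]$. Take $j$ and $\mathcal C$ from Lemma 3, and set

$$X=4^j\in[\varepsilon^{-1/8},\varepsilon^{-1/4}],\qquad v_{aa'}=v(2^j|t_a-t_{a'}|).$$

Let $P$ be the monic polynomial with the following roots:

- the points 0 and 1, each with multiplicity $\lfloor M/4000\rfloor$;
- the point $v_{aa'}$, once for each exceptional pair in Lemma 3;
- the point $v(y)$ with multiplicity $\lceil M^{2/3}\rceil$, for each $y\in\mathcal C$.

Every linear factor has modulus at most 1 on $[0,1]$. Thus $|P(v_{aa'})|\le\varepsilon$ for all $a,a'$. For small $\kappa$, the degree $d$ of $P$ is at most $M/1000$.

Put $p=20$ and $R=P^{2p}=\sum_{l\ge1}r_lv^l$. Then $R\ge0$ on the real line, $\deg R\le M$, and $\sum|r_l|\le2^{2pd}$. Differentiating $R$ at most $p$ times leaves at least $p$ copies of $P$ intact in every term. Hence

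$$\Big|\sum_l r_l\,l^i\,v_{aa'}^l\Big|=\big|(v\partial_v)^iR(v_{aa'})\big|\le M^{O(1)}\varepsilon^{p},\qquad0\le i\le p. \tag{E.2}$$

**Step 3: two incompatible estimates.** Evaluate (A.1) and (A.2) at $s_l=1/(lX)$ for $1\le l\le\deg R$. With Taylor coefficients $|g_{aa'i}|\le1$,

$$l^{p-1/2}h_T'(1-s_l)=X^{1/2}\sum_{a,a'}w_{aa'}\,v_{aa'}^l\Big\{\sum_{i<p}g_{aa'i}X^{-i}l^{p-i}+O(X^{-p})\Big\}.$$

Multiply by $r_l$ and sum over $l$. On the right, use (E.2) together with $\sum|w_{aa'}|\le4N^2\varepsilon^{-2}$ and $X^{1/2-p}\le\varepsilon^{9/4}$. On the left, (E.1) gives $h_T'(1-s_l)=1+O(M\varepsilon^{1/4})$. We obtain

$$\Big|\sum_l r_l\,l^{p-1/2}\Big|\le M^{O(1)}\,2^{2pd}\,\varepsilon^{1/4}. \tag{E.3}$$

For a bound in the other direction, start from

$$\int_0^\infty R(e^{-\alpha})\,\alpha^{\xi-1}\,d\alpha=\Gamma(\xi)\sum_lr_l\,l^{-\xi},\qquad \mathrm{Re}\,\xi>0 .$$

Since $R(e^{-\alpha})=O(\alpha^{2p})$ as $\alpha\to0$, this identity continues analytically to $\xi=\frac12-p$. By the Korkine–Zolotarev inequality, a monic polynomial of degree $m$ has mean modulus at least $(\ell/4)^m$ on an interval of length $\ell$. As $R$ is monic and nonnegative,

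$$|\Gamma(\tfrac12-p)|\,\Big|\sum_lr_l\,l^{p-1/2}\Big|=\int_0^\infty R(e^{-\alpha})\,\alpha^{-p-1/2}\,d\alpha\ \ge\int_{1/2}^1R(v)\,dv\ \ge\ \tfrac12\,8^{-2pd}. \tag{E.4}$$

Together, (E.3) and (E.4) give

$$2^{M/4}\le M^{O(1)}2^{160d}\le M^{O(1)}2^{0.16M},$$

which is false for large $M$. ∎
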